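\documentclass[11pt,leqno,letterpaper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\tr}{^{\mathsf T}}
\newcommand{\m}[1]{{\mathbf{#1}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xb}{\bar{\mathbf{x}}}

\begin{document}

\title[Exact Regularized Formulations for the MCP]{Exact Regularizations of the
Motzkin--Straus Formulation for the Maximum Clique Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask which regularization terms make the Motzkin--Straus
program equivalent to the maximum clique problem. Hungerford and Rinaldi gave
sufficient conditions, and we give necessary and sufficient ones. Our criterion
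for global equivalence applies to an arbitrary function $\Phi$. Our criterion
for local equivalence applies whenever $\Phi$ is continuous and
$\Phi+\frac13\|\cdot\|_2^2$ is strictly convex, and the constant $\frac13$ is
best possible. We also construct a nonconvex regularizer whose set of local
maximizers is, on every graph, the smallest that global equivalence permits.
Finally, we find the exact parameter ranges of the two regularizers proposed by
Hungerford and Rinaldi.
\end{abstract}

\maketitle

\section{Introduction.}

Fix an integer $n\ge2$. By a \emph{graph} we mean a simple undirected graph
$G=(\V,\mathcal{E})$ with $\emptyset\ne\V\subseteq[n]:=\{1,\ldots,n\}$. A set of
pairwise adjacent vertices is a \emph{clique}, and a clique is \emph{maximal} if
no vertex can be added to it. The \emph{Maximum Clique Problem} (MCP) asks for a
clique of the largest possible size $\omega(G)$. The problem is NP-hard
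\cite{Karp}; its applications and algorithms are surveyed in \cite{BBPP}.

Many continuous approaches to the MCP start from the program
\begin{equation}\label{MS}
\max\quad\x\tr\m{A}\x\qquad\mbox{subject to}\quad\x\in\Delta(\V)\;.
\end{equation}
Here $\m{A}=\m{A}_G$ is the $n\times n$ adjacency matrix of $G$, with zero rows
and columns outside $\V$, the set $\Delta$ is the standard simplex in
$\mathbb{R}^n$, and $\Delta(S)$ is the face of points supported in $S$. The
barycenter $\x(S)$ of $\Delta(S)$ is called the \emph{characteristic vector} of
$S$. Motzkin and Straus \cite{MS} proved that the optimal value of (\ref{MS}) is
$1-1/\omega(G)$, attained at $\x(C)$ for each maximum clique $C$. However,
(\ref{MS}) can also have ``spurious'' maximizers whose supports are not cliques;
see \cite{GHPR,LV,PJ,TZZZ} for the structure of its local and global maximizers.

Bomze \cite{Bomze} removed the spurious maximizers by adding
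$\frac12\|\x\|_2^2$ to the objective, and $\alpha\|\x\|_2^2$ has the same effect
for all $\alpha\in(0,1)$ \cite{BBPR}. Hungerford and Rinaldi \cite{HR} replaced
this term by a general function $\Phi$. Their main result reads as follows.

\begin{theorem}[Propositions 2.4 and 2.5 of \cite{HR}]\label{HRthm}
Let $\Phi$ be twice continuously differentiable on a neighborhood of $\Delta$,
and suppose that on $\Delta$
\[
{\rm(C1)}\ \ \nabla^2\Phi\succ\m{0}\;,\qquad
{\rm(C2)}\ \ \|\nabla^2\Phi\|_2<2\;,\qquad
{\rm(C3)}\ \ \Phi\mbox{ is symmetric}\;.
\]
Then the local (resp.\ global) maximizers of $\x\tr\m{A}\x+\Phi(\x)$ over
$\Delta(\V)$ are precisely the characteristic vectors of the maximal (resp.\
maximum) cliques, and all local maximizers are strict.
\end{theorem}

(In \cite{HR} the vertex set is $[n]$, but the hypotheses pass to every face of
$\Delta$.) Regularization has since been carried over to $s$-defective cliques
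\cite{BRZ}, to cliques under adversarial uncertainty \cite{BFRS}, and to
$s$-plexes \cite{BBR}, and the stationary points of the quadratic formulation
are studied in \cite{BTP}. To our knowledge, (C1)--(C3) are still the most
general conditions available for the MCP; they are the ones imposed in
\cite{BBR}. Theorem \ref{HRthm} leaves two questions open. Which functions
$\Phi$ have the stated property? And since the regularizers it covers all
produce the same local maximizers, can another choice produce fewer?

In this paper we address both questions. The global conclusion of Theorem
\ref{HRthm} is characterized with no assumption on $\Phi$. The local conclusion
is characterized for all continuous $\Phi$ such that
$\Phi+\frac13\|\cdot\|_2^2$ is strictly convex (Theorem \ref{main}). Thus
smoothness, (C2) and (C3) are dropped, (C1) is relaxed to allow negative
curvature, and the implication becomes an equivalence. The local
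characterization is false if $\frac13$ is replaced by any larger constant
(Proposition \ref{sharp}).

For the second question, define a \emph{swap} of a clique $C$ to be a triple
$(i;j,l)$, consisting of a vertex $i\in C$ and an unordered pair of distinct
vertices $j,l\in\V\setminus C$, such that $(C\setminus\{i\})\cup\{j,l\}$ is a
clique. This is the $(1,2)$-swap of combinatorial local search \cite{ARW}. We
show that the local maximizers obtained with
\begin{equation}\label{Phistar}
\Phi_*(\x):=\frac1{20}\int_0^{\|\x\|_2^2}s\,\sin^2(\pi/s)\,ds
\end{equation}
correspond exactly to the maximal cliques which have no swap. No regularizer
that gives the correct global maximizers on all graphs can remove any of these
points (Theorem \ref{optimal}). The number of local maximizers can fall from
$2^{n/3}$ in Theorem \ref{HRthm} to one. Related aims are pursued in \cite{BMP},
where the quadratic form is replaced by graph polynomials of higher degree, and
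in \cite{Sun}, which compares gradient ascent on box-constrained quadratic
programs with discrete local search. In contrast, (\ref{Phistar}) depends
neither on the graph nor on $n$.

Section 2 contains the characterization, and Section 3 the analysis of $\Phi_*$.
In Section 4 we compute the exact parameter ranges of the regularizers of
\cite{HR}, and we show that recognizing valid regularizers is coNP-hard in
general. Section 5 gives some concluding remarks.

{\bf Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\m{e}_i$ for the $i$-th unit
vector, $\m{1}$ for the vector of ones, and $t_+$ for $\max\{t,0\}$. For
$P\subseteq[n]$ we put $\x[P]:=\sum_{i\in P}x_i$. We also put
$\m{d}^{ijl}:=\m{e}_j+\m{e}_l-2\m{e}_i$. A direction $\m{d}$ is \emph{feasible}
at $\x\in\Delta$ if $\x+t\m{d}\in\Delta$ for small $t>0$, and $g'(\x;\m{d})$ is
the one-sided directional derivative. A function on $\Delta$ is
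\emph{symmetric} if it is invariant under permutations of the coordinates. A
symmetric function $g$ is \emph{strictly Schur-convex} (see \cite{MOA}) if
$g(\x+t(\m{e}_i-\m{e}_j))>g(\x)$ whenever $i\ne j$ and $x_i\ge x_j\ge t>0$.
A graph is \emph{complete multipartite} if $\V$ is partitioned into nonempty
parts $P_1,\ldots,P_k$ and two vertices are adjacent exactly when they lie in
different parts. Its maximal cliques are the \emph{transversals}, that is, the
sets consisting of one vertex from each part, and
\begin{equation}\label{multi}
\x\tr\m{A}\x=1-\sum_{a=1}^k\x[P_a]^2\qquad\forall\;\x\in\Delta(\V)\;.
\end{equation}

\section{Exact regularized formulations.}

Let $\Phi:\Delta\to\mathbb{R}$ be any function. For a graph $G$, consider the
problem
\begin{equation}\label{P}
\max\quad f_G(\x):=\x\tr\m{A}_G\x+\Phi(\x)\qquad
\mbox{subject to}\quad\x\in\Delta(\V)\;.
\end{equation}
We refer to its maximizers as maximizers \emph{for $G$}. We call $\Phi$
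\emph{locally} (resp.\ \emph{globally}) \emph{exact for $G$} if the local
(resp.\ global) maximizers for $G$ are precisely the vectors $\x(C)$ with $C$ a
maximal (resp.\ maximum) clique. When no graph is named, the property is
required of every graph with $\V\subseteq[n]$. A function is \emph{exact} if it
is both locally and globally exact. Note that if (\ref{P}) has finitely many
local maximizers, then all of them are strict, since a sufficiently close point
of equal value would be another local maximizer.

For $k\in[n]$ and $\x\in\Delta$, define
\[
m_k(\x):=\min\Big\{\sum_{a=1}^k\x[P_a]^2\;:\;P_1,\ldots,P_k
\mbox{ is a partition of }[n]\Big\}\;.
\]
Splitting a part never increases the sum, so it does not matter whether empty
parts are allowed here. By the Cauchy--Schwarz inequality $m_k\ge1/k$, and
equality holds at $\x(S)$ when $|S|=k$. Our criteria are built from the
following conditions:
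\smallskip
\begin{itemize}
\item[(E1)] For each $k\in[n]$, the global maximizers of $\Phi-m_k$ over $\Delta$
are precisely the vectors $\x(S)$ with $|S|=k$.
\item[(E2)] For each partition of a nonempty set $S\subseteq[n]$ into nonempty
parts $P_a$, the local maximizers of $\Phi(\x)-\sum_a\x[P_a]^2$ over $\Delta(S)$
are precisely the characteristic vectors of the transversals.
\item[(E3)] $\Phi'(\x(S);\m{d}^{ijl})<0$ whenever $i\in S\subseteq[n]$ and
$j,l\in[n]\setminus S$ are distinct.
\item[(E4)] For each nonempty $S\subseteq[n]$, the unique local maximizer of
$\Phi-\|\cdot\|^2$ over $\Delta(S)$ is $\x(S)$.
\end{itemize}
\smallskip
By (\ref{multi}), condition (E2) is local exactness for complete multipartite
graphs, and (E4) is its special case for complete graphs. Where stated, we will
assume the following weak form of convexity:
\smallskip
\begin{itemize}
\item[(W)] $\Phi$ is continuous and $\Phi+\frac13\|\cdot\|^2$ is strictly convex
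on $\Delta$.
\end{itemize}
\smallskip
Under (W), $\Phi'(\x;\m{d})$ exists in $[-\infty,\infty)$ for every feasible
direction $\m{d}$.

We begin with global exactness. The first lemma is the vertex-weighted form of
Tur\'an's theorem. It is classical \cite{Zykov}, and the proof we include is
Erd\H{o}s's degree argument \cite{Erdos}.

\begin{lemma}\label{turan}
If $\omega(G)\le k\le n$, then $\x\tr\m{A}\x\le1-m_k(\x)$ for all
$\x\in\Delta(\V)$.
\end{lemma}

\begin{proof}
We show by induction on $k$ that for any $\x\ge\m{0}$ supported in $\V$, there is
a partition of $\V$ into $k$ possibly empty parts with
$\x\tr\m{A}\x\le\x[\V]^2-\sum_a\x[P_a]^2$. If $\x\tr\m{A}\x=0$, in particular if
$k=1$, then any partition will do. Otherwise choose $v\in\V$ maximizing
$(\m{A}\x)_v$, let $N\neq\emptyset$ be its set of neighbors, and put
$P_k:=\V\setminus N$. Let $\m{y}$ agree with $\x$ on $N$ and vanish elsewhere.
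Every edge not contained in $N$ has an end in $P_k$, so
\[
\x\tr\m{A}\x\le\m{y}\tr\m{A}\m{y}+2\sum_{i\in P_k}x_i(\m{A}\x)_i
\le\m{y}\tr\m{A}\m{y}+2\,\x[P_k]\,\x[N]\;.
\]
The induced subgraph $G[N]$ has no clique of size $k$. By induction,
$\m{y}\tr\m{A}\m{y}\le\x[N]^2-\sum_{a<k}\x[P_a]^2$ for some partition of $N$.
Since $\x[N]^2+2\,\x[P_k]\,\x[N]=\x[\V]^2-\x[P_k]^2$, the claim follows.
\end{proof}

\begin{proposition}\label{global}
For any $\Phi:\Delta\to\mathbb{R}$, the following are equivalent:
\begin{itemize}
\item[(a)] $\Phi$ is globally exact;
\item[(b)] $\Phi$ is globally exact for every complete multipartite graph;
\item[(c)] $\Phi$ satisfies {\rm(E1)}.
\end{itemize}
\end{proposition}

\begin{proof}
Clearly (a) implies (b). Assume (b) and fix $k$. Two $k$-sets which differ by
the exchange of one element are transversals of a common partition of their
union. Hence $\Phi(\x(S))$ has the same value $c_k$ for all $k$-sets $S$. Given
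$\x\in\Delta$, choose a partition of $[n]$ into $k$ nonempty parts attaining
$m_k(\x)$, and let $H$ be the corresponding complete multipartite graph. By
(\ref{multi}) and (b),
\[
1+\Phi(\x)-m_k(\x)=f_H(\x)\le1+c_k-1/k\;,
\]
with equality only if $\x$ is the characteristic vector of a $k$-set. At every
such vector $\Phi-m_k$ equals $c_k-1/k$. This proves (c).

Now assume (c). Let $G$ be a graph, let $k=\omega(G)$, and let $M$ be the maximum
of $\Phi-m_k$. By Lemma \ref{turan}, for $\x\in\Delta(\V)$ we have
\[
f_G(\x)\le1+\Phi(\x)-m_k(\x)\le1+M\;.
\]
Equality holds throughout if and only if $\x=\x(S)$ with $|S|=k$ and
$\x\tr\m{A}\x=1-1/k$. The last equation says that $S$ is a clique. This proves
(a).
\end{proof}

We turn to local maximizers. Second-order optimality conditions are not
available, since $\Phi$ need not be differentiable. Three lemmas take their
place.

\begin{lemma}\label{descent}
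Let $g:\Delta\to\mathbb{R}$ be continuous, with $g+\kappa\|\cdot\|^2$ convex for
some $\kappa\ge0$. Let $\m{d}$ be feasible at $\xb$ with $g'(\xb;\m{d})<0$. Then
there are $c,\tau>0$ such that, for all $\m{z}\in\Delta$ sufficiently close to
$\xb$,
\[
\m{z}+t\m{d}\in\Delta\quad\mbox{and}\quad g(\m{z}+t\m{d})\le g(\m{z})-ct
\qquad\forall\;t\in[0,\tau]\;.
\]
\end{lemma}

\begin{proof}
The function $t\mapsto g(\m{z}+t\m{d})+\kappa t^2\|\m{d}\|^2$ is convex, so
\[
q(\m{z},t):=\frac{g(\m{z}+t\m{d})-g(\m{z})}{t}+\kappa t\|\m{d}\|^2
\]
is nondecreasing in $t>0$. Choose $\tau>0$ so small that $q(\xb,\tau)<0$ and that
$\bar x_i+\tau d_i>0$ whenever $d_i<0$. Put $c:=-q(\xb,\tau)/2$. For
$\m{z}\in\Delta$ close to $\xb$ we have $\m{z}+\tau\m{d}\in\Delta$ and, by
continuity, $q(\m{z},\tau)\le-c$. Hence $q(\m{z},t)\le-c$ for $0<t\le\tau$.
\end{proof}

Under (W), Lemma \ref{descent} applies to $g=f_G$ for every graph $G$.

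\begin{lemma}\label{compare}
Let $C$ be a maximal clique of $G$. There is a complete multipartite graph $H$
on $\V$, having $C$ as a transversal, such that
\[
f_G(\x)\le f_H(\x)+2\sum_{(i;j,l)}x_jx_l
\]
for all $\x\in\Delta(\V)$ with $\x[\V\setminus C]\le\min_{i\in C}x_i$. The sum
runs over the swaps of $C$ in $G$.
\end{lemma}

\begin{proof}
By maximality, each $j\in\V\setminus C$ has a non-neighbor $\nu(j)\in C$. Let
the parts of $H$ be $P_i:=\{i\}\cup\nu^{-1}(i)$ for $i\in C$. Let $R$ be the set
of vertices in $\V\setminus C$ with at least two non-neighbors in $C$.

An edge $\{j,l\}$ of $G$ which is missing from $H$ lies in $P_i\setminus\{i\}$
for some $i$. If neither end is in $R$, then $(i;j,l)$ is a swap. The remaining
edges of this kind contribute at most $2\,\x[R]\,\x[\V\setminus C]$ to $f_G(\x)$.
On the other hand, each $j\in R$ has a non-neighbor $i'\in C\setminus\{\nu(j)\}$,
and $\{j,i'\}$ is an edge of $H$ which is missing from $G$. These edges
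contribute at least $2\,\x[R]\min_{i\in C}x_i$ to $f_H(\x)$. The inequality
follows.
\end{proof}

\begin{lemma}\label{suff}
Let $C$ be a maximal clique of $G$, and suppose that $\xb:=\x(C)$ is a strict
local maximizer for the graph $H$ of Lemma \ref{compare}. Suppose also that
either $C$ has no swap, or {\rm(W)} holds and $\Phi'(\xb;\m{d}^{ijl})<0$ for every
swap $(i;j,l)$ of $C$. Then $\xb$ is a strict local maximizer for $G$.
\end{lemma}

\begin{proof}
We have $f_G(\xb)=f_H(\xb)$, so the case of no swap is immediate from Lemma
\ref{compare}. Suppose that there are $N\ge1$ swaps. Let $\x\ne\xb$ be a point
of $\Delta(\V)$ close to $\xb$, so that $D:=f_H(\xb)-f_H(\x)>0$.

Fix a swap $(i;j,l)$ and write $\m{d}=\m{d}^{ijl}$. Since
$(\m{A}_H\xb)_v=1-1/|C|$ for all $v\in\V$, we have
$f_H'(\xb;\m{d})=\Phi'(\xb;\m{d})<0$. Put $t:=\min\{x_j,x_l\}$ and
$\m{z}:=\x-t\m{d}$. Then $\m{z}\in\Delta(\V)$, and as $\x\to\xb$ we have $t\to0$
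and $\m{z}\to\xb$. So for $\x$ close enough to $\xb$, Lemma \ref{descent} gives
\[
f_H(\x)\le f_H(\m{z})-ct\le f_H(\xb)-ct\;,
\]
where $c>0$ can be chosen independently of $\x$ and of the swap. Thus $t\le D/c$
and $x_jx_l\le\x[\V\setminus C]\,D/c$. By Lemma \ref{compare},
\[
f_G(\x)-f_G(\xb)\le-D\Big(1-\frac{2N}{c}\,\x[\V\setminus C]\Big)\;,
\]
which is negative for $\x$ sufficiently close to $\xb$.
\end{proof}

We can now list all local maximizers for an arbitrary graph.

\begin{proposition}\label{local}
Assume {\rm(W)} and {\rm(E2)}. A point $\x$ is a local maximizer for $G$ if and
only if $\x=\x(C)$ for a maximal clique $C$ such that
$\Phi'(\x(C);\m{d}^{ijl})<0$ for every swap $(i;j,l)$ of $C$. All local
maximizers are strict.
\end{proposition}

\begin{proof}
By (E2), the graph $H$ of Lemma \ref{compare} has finitely many local
maximizers, and $\x(C)$ is one of them. So Lemma \ref{suff} shows that every
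point of the stated form is a strict local maximizer for $G$.

For the converse, suppose that $j,l$ are adjacent vertices and that a third
vertex $i$ is adjacent to neither. Then $\m{d}=\m{d}^{ijl}$ satisfies
\begin{equation}\label{third}
\m{d}\tr\m{A}\m{d}=2=\tfrac13\|\m{d}\|^2\;.
\end{equation}
Hence $\x\tr\m{A}\x-\frac13\|\x\|^2$ is affine along $\m{d}$. By (W), it follows
that $f_G$ is strictly convex on every segment of $\Delta$ parallel to $\m{d}$.

Let $\x$ be a local maximizer for $G$, with support $C$. Then $C$ contains no
such triple, since both $\m{d}$ and $-\m{d}$ would be feasible at $\x$. So the
relation ``equal or nonadjacent'' is transitive on $C$, and $G[C]$ is complete
multipartite. Since $\x$ is also a local maximizer for $G[C]$, condition (E2)
shows that its support $C$ is a clique. Let $C'\supseteq C$ be a maximal clique.
Applying (E2) to $G[C']$ gives $\x=\x(C')$, so $C=C'$.

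Finally, let $(i;j,l)$ be a swap of $C$ and let $\m{d}=\m{d}^{ijl}$. By
maximality, $i$ is adjacent to neither $j$ nor $l$, so $f_G$ is strictly convex
along $\m{d}$. The entries $i,j,l$ of $\m{A}\x$ all equal $1-1/|C|$, so
$f_G'(\x;\m{d})=\Phi'(\x;\m{d})$. If this number were nonnegative, strict
convexity would give $f_G(\x+t\m{d})>f_G(\x)$ for all small $t>0$, a
contradiction.
\end{proof}

When $\Phi$ is strictly convex, only complete graphs need to be tested.

\begin{proposition}\label{convex}
If $\Phi$ is continuous, strictly convex, and satisfies {\rm(E4)}, then $\Phi$ is
locally exact.
\end{proposition}

\begin{proof}
Let $\x$ be a local maximizer for $G$. As in \cite{HR}, its support is a clique,
because $f_G$ is strictly convex along $\m{e}_i-\m{e}_j$ when $i$ and $j$ are
nonadjacent. Applying (E4) to a maximal clique $C$ containing the support gives
$\x=\x(C)$.

Next we claim that $\x(S)$ is the unique minimizer of $\Phi$ over $\Delta(S)$.
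Let $\m{y}\in\Delta(S)$ and $\m{d}:=\m{y}-\x(S)\ne\m{0}$. Both $\pm\m{d}$ are
feasible at $\x(S)$, and $\x(S)\tr\m{d}=0$, so (E4) gives
$\Phi'(\x(S);-\m{d})\le0$. By convexity,
$\Phi'(\x(S);\m{d})\ge-\Phi'(\x(S);-\m{d})\ge0$. Strict convexity now gives
$\Phi(\m{y})>\Phi(\x(S))$, as claimed.

Let $C$ be a maximal clique and $\xb:=\x(C)$. For $j\in\V\setminus C$, put
\[
\m{d}^j:=\m{e}_j-\xb=(|C|+1)\big(\x(C\cup\{j\})-\xb\big)\;.
\]
The claim for $S=C\cup\{j\}$ and convexity give $\Phi'(\xb;\m{d}^j)<0$, and
maximality gives $\xb\tr\m{A}\m{d}^j\le0$. Hence $f_G'(\xb;\m{d}^j)<0$. If
$\x\in\Delta(\V)$ is close to $\xb$, then
$\m{z}:=\x-\sum_{j\in\V\setminus C}x_j\m{d}^j$ lies in $\Delta(C)$ and is close to
$\xb$. Adding the terms $x_j\m{d}^j$ to $\m{z}$ one at a time and using Lemma
\ref{descent}, we obtain $f_G(\x)\le f_G(\m{z})$. By (E4),
$f_G(\m{z})\le f_G(\xb)$. So $\xb$ is a local maximizer.
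\end{proof}

Together, these propositions give our characterization.

\begin{theorem}\label{main}
Let $\Phi:\Delta\to\mathbb{R}$.
\begin{itemize}
\item[{\rm1.}] $\Phi$ is globally exact if and only if {\rm(E1)} holds.
\item[{\rm2.}] If {\rm(W)} holds, then $\Phi$ is locally exact if and only if
{\rm(E2)} and {\rm(E3)} hold.
\item[{\rm3.}] If $\Phi$ is continuous and strictly convex, then $\Phi$ is
locally exact if and only if {\rm(E4)} holds.
\item[{\rm4.}] If $\Phi$ is continuous and locally exact, then all local
maximizers are strict, and $\Phi$ is exact if and only if $\Phi(\x(S))$ depends
only on $|S|$.
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Part 1.} This is Proposition \ref{global}.

{\bf Part 2.} Sufficiency follows from Proposition \ref{local}. Conversely, a
locally exact $\Phi$ satisfies (E2). Given $S,i,j,l$ as in (E3), delete the edges
$\{i,j\}$ and $\{i,l\}$ from the complete graph on $S\cup\{j,l\}$. Then $S$ is a
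maximal clique with swap $(i;j,l)$, and Proposition \ref{local} gives
$\Phi'(\x(S);\m{d}^{ijl})<0$.

{\bf Part 3.} Necessity follows by taking complete graphs, and sufficiency is
Proposition \ref{convex}.

{\bf Part 4.} There are finitely many local maximizers, so they are strict. If
$\Phi$ is exact, then (E1) shows that $\Phi(\x(S))$ depends only on $|S|$.
Conversely, suppose that $\Phi(\x(S))=c_{|S|}$ for all $S$. Global maximizers
exist by continuity, and they are characteristic vectors of maximal cliques. At
a clique of size $k$ the objective equals $1-1/k+c_k$. This is strictly
increasing in $k$, because $\x([k])$ is the unique global maximizer for the
complete graph on $[k]$. Hence $\Phi$ is globally exact.
\end{proof}

Theorem \ref{HRthm} is a special case of Parts 3 and 4. Indeed, (C2) and (C3)
make $\Phi-\|\cdot\|^2$ strictly concave and symmetric, which gives (E4). In
fact, monotonicity along the directions $\m{e}_i-\m{e}_j$ can replace concavity.

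\begin{corollary}\label{schur}
Suppose that $\Phi$ is continuous and that both $\Phi$ and $\|\cdot\|^2-\Phi$ are
strictly Schur-convex. Then {\rm(E1)} and {\rm(E2)} hold. If in addition $\Phi$ is
strictly convex, or satisfies {\rm(W)} and {\rm(E3)}, then $\Phi$ is exact.
\end{corollary}

\begin{proof}
Let $\x$ be a local maximizer for a complete multipartite graph $H$. If
$x_i\ge x_j>0$ for two vertices of one part, then moving weight from $j$ to $i$
preserves (\ref{multi}) and increases $\Phi$, which is impossible. So
$\x\in\Delta(T)$ for a transversal $T$. On $\Delta(T)$ we have
$f_H=1-(\|\cdot\|^2-\Phi)$. If $x_i>x_j$ for some $i,j\in T$, then moving a small
weight from $i$ to $j$ increases $f_H$. Hence $\x=\x(T)$. A global maximizer
exists, and by symmetry all transversals give the same value. So $\Phi$ is
locally and globally exact for $H$. Now apply Proposition \ref{global} and
Theorem \ref{main}.
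\end{proof}

\begin{remark}\rm
Exact functions need not be smooth or symmetric. The nonsmooth function
$\frac12\|\x\|^2+\frac14(\max_ix_i-\frac34)_+$ is exact by Corollary
\ref{schur}, because $x_i>\frac34$ forces $x_i-x_j>\frac12$ for $j\ne i$. The
function $\frac12\|\x\|^2+\epsilon x_1^2x_2^2(x_1-x_2)^2$, which is not symmetric
for $n\ge3$, is exact for small $\epsilon>0$ by Parts 3 and 4 of Theorem
\ref{main}. Here (C1) and (C2) hold, and the second term vanishes together with
its gradient at every characteristic vector. Nonconvex examples are given in
Section 3.
\end{remark}

The constant $\frac13$ in (W) entered through (\ref{third}). It cannot be
increased.

\begin{proposition}\label{sharp}
Let $n\ge3$ and $\rho>\frac13$. There is a symmetric, twice continuously
differentiable $\Phi$ such that $\Phi+\rho\|\cdot\|^2$ is strictly convex and
{\rm(E1)--(E4)} hold, but $\Phi$ is not locally exact.
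\end{proposition}

\begin{proof}
Fix $\rho'\in(\frac13,\rho)$ and put $c:=\frac14+\rho'$. Let $Y$ be the set of
points obtained by permuting the coordinates of
$\m{y}^*:=(\frac17,\frac17,\frac57,0,\ldots,0)\tr$. Take
$\delta\in(0,\frac17)$ so small that the closed balls of radius $\delta$ about
the points of $Y$ are disjoint and contain no characteristic vector. Define
\[
\Phi(\x):=\tfrac14\|\x\|^2+\sum_{\m{y}\in Y}\chi(\x-\m{y})\;,\qquad
\chi(\m{v}):=\frac{c}{3\delta^4}\big(\delta^2-\|\m{v}\|^2\big)_+^3\;.
\]
Differentiation gives $\|\nabla\chi\|\le2c\delta$ and
$\nabla^2\chi\succeq-2c\m{I}$, with $\nabla\chi(\m{0})=\m{0}$ and
$\nabla^2\chi(\m{0})=-2c\m{I}$. Hence $\nabla^2\Phi\succeq-2\rho'\m{I}$, and
$\Phi+\rho\|\cdot\|^2$ is strictly convex.

Let $H$ be a complete multipartite graph such that $\Delta(\V)$ meets one of the
balls. By symmetry, assume that its center is $\m{y}^*$, so $1,2,3\in\V$. Let $P$
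and $Q$ be the parts containing $1$ and $3$. Then
\[
f_H'(\m{y}^*;\m{e}_3-\m{e}_1)=2\big(\m{y}^*[P]-\m{y}^*[Q]+\tfrac17\big)\;.
\]
This equals $\frac27$ if $P=Q$, and is at most $-\frac47$ otherwise. The
derivative changes by $O(\delta)$ over the ball, so for small $\delta$ it does not
vanish there. Both directions $\pm(\m{e}_3-\m{e}_1)$ are feasible, so the ball
contains no local maximizer for $H$. Outside the balls, $\Phi$ agrees with the
exact function $\frac14\|\cdot\|^2$. This proves (E2), (E3) and (E4). All
transversals of $H$ give the same value, so Proposition \ref{global} yields
(E1).

Now let $G$ have the vertices $1,2,3$ and the single edge $\{1,2\}$. The first
three partial derivatives of $f_G$ at $\m{y}^*$ all equal $\frac5{14}$, and
$\nabla^2f_G(\m{y}^*)=2\m{A}-2\rho'\m{I}$. If $\m{d}\neq\m{0}$ is supported in
$\{1,2,3\}$ and $\m{1}\tr\m{d}=0$, then
\[
\m{d}\tr\m{A}\m{d}=2d_1d_2\le\tfrac13\big(d_1^2+d_2^2+(d_1+d_2)^2\big)
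<\rho'\|\m{d}\|^2\;.
\]
So $\m{y}^*$ is a strict local maximizer for $G$ whose support is not a clique.
\end{proof}

\section{A formulation with the fewest local maximizers.}

Under local exactness, every maximal clique is a local maximizer, however small
it is. When the goal is a maximum clique, it is desirable to keep global
exactness and to discard as many local maximizers as possible. We first show
what cannot be discarded.

\begin{proposition}\label{lower}
Let $\Phi$ be globally exact, and let $C$ be a maximal clique of $G$. Then
$\x(C)$ is a strict local maximizer for $G$ in each of the following cases:
\begin{itemize}
\item[{\rm1.}] $C$ has no swap.
\item[{\rm2.}] $\Phi$ is continuous and convex.
\end{itemize}
\end{proposition}

\begin{proof}
The point $\x(C)$ is one of finitely many global maximizers for the graph $H$ of
Lemma \ref{compare}, so it is a strict local maximizer for $H$. Case 1 now
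follows from Lemma \ref{suff}.

In Case 2, condition (W) holds. Let $(i;j,l)$ be a swap of $C$, and put
$\m{w}:=\x(C)+\m{d}^{ijl}/(2|C|)$. Consider the complete multipartite graph whose
parts are $\{i,j,l\}$ and the singletons of $C\setminus\{i\}$. Both $\m{w}$ and
$\x(C)$ give weight $1/|C|$ to every part, but $\m{w}$ is not the characteristic
vector of a transversal. By global exactness, $\Phi(\m{w})<\Phi(\x(C))$.
Convexity gives $\Phi'(\x(C);\m{d}^{ijl})<0$, and Lemma \ref{suff} applies again.
\end{proof}

Thus a continuous convex regularizer can discard nothing. The negative curvature
allowed by (W) is enough to discard every clique that has a swap.

\begin{proposition}\label{radial}
Let $\Phi(\x)=\theta(\|\x\|^2)$, where $\theta$ is twice continuously
differentiable on $(0,\infty)$. Suppose that on $[1/n,1]$ both $\theta(s)$ and
$s-\theta(s)$ are strictly increasing and $s\theta''(s)\ge-\frac16$. Then $\Phi$ is
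globally exact. The local maximizers for $G$ are all strict, and they are
precisely the vectors $\x(C)$ such that $C$ is a maximal clique and either $C$ has
no swap or $\theta'(1/|C|)>0$.
\end{proposition}

\begin{proof}
Since $\|\cdot\|^2$ is strictly Schur-convex, so are $\Phi$ and
$\|\cdot\|^2-\Phi$. By Corollary \ref{schur}, (E1) and (E2) hold. Let
$\x\in\Delta$, let $s:=\|\x\|^2$, and let $\m{d}$ be a unit vector with
$\m{1}\tr\m{d}=0$. Then $(\x\tr\m{d})^2\le\|\x-\frac1n\m{1}\|^2=s-\frac1n$, and so
\[
\m{d}\tr\nabla^2\Phi(\x)\m{d}=2\theta'(s)+4\theta''(s)(\x\tr\m{d})^2
\ge-\frac23\cdot\frac{s-1/n}{s}>-\frac23\;.
\]
Hence (W) holds. For a swap of a clique $C$ of size $k$, we have
$\Phi'(\x(C);\m{d}^{ijl})=-4\theta'(1/k)/k$. The result follows from Propositions
\ref{global} and \ref{local}.
\end{proof}

\begin{theorem}\label{optimal}
The function $\Phi_*$ in {\rm(\ref{Phistar})} is globally exact. With
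$\Phi=\Phi_*$, the local maximizers for any graph $G$ are all strict, and they are
precisely the characteristic vectors of the maximal cliques which have no swap.
Each of these points remains a strict local maximizer for $G$ when $\Phi_*$ is
replaced by any other globally exact function.
\end{theorem}

\begin{proof}
Here $\theta'(s)=\frac1{20}s\sin^2(\pi/s)$. On $(0,1]$ this lies in
$[0,\frac1{20}]$ and vanishes exactly at the reciprocals of the positive
integers. So $\theta(s)$ and $s-\theta(s)$ are strictly increasing on $[1/n,1]$.
Moreover,
\[
s\theta''(s)=\frac{s\sin^2(\pi/s)-\pi\sin(2\pi/s)}{20}\ge-\frac{\pi}{20}>-\frac16\;.
\]
The first two assertions follow from Proposition \ref{radial}, and the last one
from Proposition \ref{lower}.
\end{proof}

For example, let $n=3r$ and let $G$ be the complement of $r$ disjoint paths on
three vertices. A maximal clique takes from each path either the middle vertex
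or both ends, and it has a swap unless it takes both ends of every path. Every
regularizer covered by Theorem \ref{HRthm} therefore gives $2^r$ local
maximizers. With $\Phi_*$, the global maximizer is the only local maximizer.

\begin{remark}\rm
The gradient of $\Phi_*$ vanishes at all characteristic vectors, so the
discarded maximal cliques remain first-order points, as they are for (\ref{MS}).
At such a point, $f_G$ increases strictly along $\m{d}^{ijl}$ for any swap
$(i;j,l)$. Note also that $\Phi_*$ is not convex when $n\ge3$, by Proposition
\ref{lower}. For small $\epsilon>0$, the function $\Phi_*+\epsilon\|\cdot\|^2$ is
then nonconvex, and it is exact by Proposition \ref{radial}.
\end{remark}

\section{Separable regularization functions.}

In this section, $\Phi(\x)=\sum_{i=1}^n\varphi(x_i)$, where $\varphi$ is strictly
convex and continuously differentiable on $[0,1]$. We write
$h:=\Phi-\|\cdot\|^2$. By Theorem \ref{main}, $\Phi$ is exact if and only if (E4)
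holds. Since $h$ attains its maximum on each face, (E4) fails if and only if $h$
has a local maximizer other than $\x(S)$ on some $\Delta(S)$.

\subsection{Parameter ranges.}
The two regularizers proposed in \cite{HR} are
\[
\Phi_1(\x):=\alpha_1\|\x+\epsilon\m{1}\|_p^p\;,\qquad
\Phi_2(\x):=\alpha_2\sum_{i=1}^n(e^{-\beta x_i}-1)\;.
\]
They are shown there to be exact, for $p>2$ and $\epsilon,\beta>0$, when
\[
0<\alpha_1<\frac{2}{p(p-1)(1+\epsilon)^{p-2}}\;,\qquad
0<\alpha_2<\frac2{\beta^2}\;.
\]
We now determine the full ranges.

\begin{proposition}\label{ranges}
Let $p>2$, $\epsilon\ge0$, and $\alpha_1,\alpha_2,\beta>0$.
\begin{itemize}
\item[{\rm1.}] $\Phi_1$ is exact if and only if
\[
\begin{array}{ll}
\alpha_1\,p(p-1)(\frac12+\epsilon)^{p-2}\le2&\mbox{when }2<p<3\;,\\[3pt]
3\alpha_1(1+2\epsilon)<2&\mbox{when }p=3\;,\\[3pt]
\alpha_1\,p\big((1+\epsilon)^{p-1}-\epsilon^{p-1}\big)\le2&\mbox{when }p>3\;.
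\end{array}
\]
\item[{\rm2.}] $\Phi_2$ is exact if and only if
$\alpha_2\,\beta(n-1)\big(1-e^{-\beta/(n-1)}\big)\le2$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\mu(a,b):=(\varphi'(b)-\varphi'(a))/(b-a)$ be the mean of $\varphi''$ over
$[a,b]$. For an interval with center $\gamma$ and radius $r$,
\begin{equation}\label{mean}
\mu(\gamma-r,\gamma+r)=\frac12\int_0^1
\big(\varphi''(\gamma+ru)+\varphi''(\gamma-ru)\big)\,du\;.
\end{equation}
This is strictly increasing in $r$ if $\varphi''$ is strictly convex, and
strictly decreasing in $r$ if $\varphi''$ is strictly concave.

Let $\x\in\Delta(S)$ with $\x\ne\x(S)$. Let $a=x_j$ and $b=x_i$ be its smallest
and largest coordinates indexed by $S$. Then $a<b$ and
$a+b\le1\le a+(n-1)b$. For $0<t<(b-a)/2$,
\begin{equation}\label{slope}
\frac{d}{dt}\,h\big(\x+t(\m{e}_j-\m{e}_i)\big)=(b-a-2t)\big(2-\mu(a+t,b-t)\big)\;.
\end{equation}
So to prove exactness, it suffices to show that $\mu(a+t,b-t)<2$.

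{\bf Part 1.} Here $\varphi''(s)=\alpha_1p(p-1)(s+\epsilon)^{p-2}$ is increasing.
It is strictly concave, affine, or strictly convex according as $p<3$, $p=3$, or
$p>3$. The three stated conditions read $\varphi''(\frac12)\le2$,
$\varphi''(\frac12)<2$, and $\mu(0,1)\le2$. The interval $[a+t,b-t]$ has center at
most $\frac12$ and radius $r\in(0,\frac12)$, so
$\mu(a+t,b-t)\le\mu(\frac12-r,\frac12+r)$. By (\ref{mean}), the right side is less
than $\varphi''(\frac12)$ if $p<3$, equal to $\varphi''(\frac12)$ if $p=3$, and less
than $\mu(0,1)$ if $p>3$. This proves sufficiency.

For necessity, take $S=\{1,2\}$. If $\varphi''(\frac12)>2$, then $\x(S)$ is a
strict local minimizer of $h$ on $\Delta(S)$. If $p=3$ and $\varphi''(\frac12)=2$,
then $h$ is constant on $\Delta(S)$ by (\ref{slope}). If $\mu(0,1)>2$, then
$\m{e}_1$ is a local maximizer on $\Delta(S)$ by (\ref{slope}). In each case (E4)
fails.

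{\bf Part 2.} Here $\varphi''(s)=\alpha_2\beta^2e^{-\beta s}$ is decreasing and
strictly convex. With $b_0:=1/(n-1)$, the stated condition reads
$\mu(0,b_0)\le2$. We claim that $\mu(a,b)\le\mu(0,b_0)$. If $b\ge b_0$, this holds
because $\mu$ decreases in each endpoint. If $b<b_0$, then $[a,b]$ has radius less
than $b_0/2$, and its center is at least $b_0/2$ because
$(n-1)(a+b)\ge a+(n-1)b\ge1$. So the claim follows from (\ref{mean}). Since also
$\mu(a+t,b-t)<\mu(a,b)$, sufficiency follows.

Conversely, suppose that (E4) holds and $\mu(0,b_0)>2$. Then $\xb:=\x([n-1])$ is a
local maximizer of $h$ on $\Delta([n-1])$, and
\[
h'(\xb;\m{e}_n-\xb)=b_0\big(2-\mu(0,b_0)\big)<0\;.
\]
For $\x\in\Delta$ close to $\xb$, Lemma \ref{descent} gives
$h(\x)\le h(\x-x_n(\m{e}_n-\xb))\le h(\xb)$. This contradicts (E4) for $S=[n]$.
\end{proof}

For $p\ge3$, the range of $\alpha_1$ is longer than the one in \cite{HR} by a
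factor which tends to $p-1$ as $\epsilon\to0$. The upper limit for $\alpha_2$
exceeds $2/\beta^2$ for every $n$, and tends to it as $n\to\infty$.

\subsection{Recognizing exact functions.}
One might hope to replace (E4) by a pointwise bound on derivatives, in the manner
of (C2). The next result shows that, unless ${\rm P}={\rm NP}$, no condition that
can be checked in polynomial time is equivalent to exactness.

\begin{proposition}\label{hard}
It is coNP-hard to decide whether $\Phi$ is exact, given $n$ and a strictly
convex, continuously differentiable, piecewise quadratic $\varphi$ with rational
coefficients and breakpoints.
\end{proposition}

\begin{proof}
Given positive integers $w_1,\ldots,w_r$ and $T$, it is NP-complete to decide
whether some subset of the $w_q$ sums to $T$ \cite{Karp}. Put $n:=r+1$,
$B:=1+n(T+\sum_qw_q)$, and
\[
\mathcal{D}:=\{B^q,\;B^q+w_q\;:\;q\in[r]\}\cup\Big\{-T-\sum_{q=1}^rB^q\Big\}\;.
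\]
A sum of at most $n$ elements of $\mathcal{D}$, with repetitions allowed, has the
form $\sum_{q=0}^rc_qB^q$, where $c_0$ collects the terms $w_q$ and $-T$ and all
$|c_q|<B$. It vanishes only if every $c_q$ does. In that case, if the negative
element is used $\ell$ times, then each pair $\{B^q,B^q+w_q\}$ is used $\ell$
times, so there are $\ell n$ terms and $\ell\le1$. Hence the instance is solvable
if and only if some nonempty list of at most $n$ elements of $\mathcal{D}$ sums to
zero, and any such list has exactly $n$ terms.

Let $\eta:=1/(2n^2\max_{D\in\mathcal{D}}|D|)$ and $\delta:=\eta/(2n)$. For
$D\in\mathcal{D}\cup\{0\}$, put $t_D:=\frac1n+\eta D$ and
$I_D:=(t_D-\delta,t_D+\delta)$. These intervals have disjoint closures, which lie
in $(0,\frac1{n-1})$. Define a continuous function $u$ on $[0,1]$ by setting
$u(t):=t-\frac1n$ outside the intervals, setting $u(t):=t-t_D$ for
$|t-t_D|\le\delta/2$, and interpolating linearly on the remaining pieces. Let
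$L\ge1$ be the largest slope of $u$, and put
\[
U(t):=\int_0^tu(s)\,ds\;,\qquad\varphi(t):=t^2-U(t)/L\;.
\]
Then $\varphi''\ge1$ on every piece, $\varphi$ can be computed in polynomial time,
and $h(\x)=-\sum_iU(x_i)/L$. We show that (E4) fails if and only if the instance
is solvable.

If $D_1+\cdots+D_n=0$ with all $D_i\in\mathcal{D}$, then
$(t_{D_1},\ldots,t_{D_n})$ lies in $\Delta$ and differs from $\x([n])$. Each $t_D$
is a local minimizer of $U$, so this point is a local maximizer of $h$.

Conversely, let $\x\ne\x(S)$ be a local maximizer of $h$ on $\Delta(S)$, and let
$a<1/|S|<b$ be its smallest and largest coordinates indexed by $S$. The
first-order conditions give $u(a)\ge u(b)$, and $u(x_i)=u(b)$ whenever $x_i>0$. If
$|S|<n$, then $b>\frac1{n-1}$, so $u(t)<u(b)$ for all $t<b$, a contradiction.
Hence $S=[n]$. By construction, $u\le\delta/2$ on $[0,\frac1n]$ and
$u\ge-\delta/2$ on $[\frac1n,1]$. Therefore
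$-\delta/2\le u(b)\le u(a)\le\delta/2$, and $|u(x_i)|\le\delta/2$ for all $i$.
Since $|u|\ge\delta$ outside the intervals, each $x_i$ lies in some $I_{D_i}$. Not
all $D_i$ are zero, because $u$ is strictly increasing on $I_0$. Finally,
$\sum_ix_i=1$ gives $|\eta\sum_iD_i|<n\delta<\eta$, so $\sum_iD_i=0$. Thus the
instance is solvable.
\end{proof}

\section{Conclusions.}

We replaced the sufficient conditions of \cite{HR} by necessary and sufficient
ones. Global exactness is decided by complete multipartite graphs for every
regularizer. Under (W), local exactness is decided by the same graphs together
with the signs of finitely many directional derivatives, and under strict
convexity it is decided by complete graphs alone. We have not characterized
local exactness when (W) fails; Proposition \ref{sharp} shows that further graphs
must then be tested. The criteria gave the exact parameter ranges of the
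regularizers in \cite{HR}. They also led to a nonconvex regularizer which keeps
only those local maximizers that every globally exact regularizer must keep. Our
results are theoretical, and the effect of this regularizer on particular
algorithms remains to be tested.

\end{document}
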